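\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,float}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newmdenv[linewidth=1.5pt]{questionbox}
\numberwithin{equation}{section}
\DeclareMathOperator{\Der}{Der}

\title{A Counting Proof of Optimality for Stochastic L-system Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lotfi and McQuillan gave a sharp upper bound on the probability of a derivation in a stochastic Lindenmayer system (L-system), and used it to describe the best system and derivation for a given sequence of strings. This paper proves their bound by counting. One probability is written with multinomial coefficients, and the bound follows because that probability cannot exceed one. The proof needs no optimization lemma, logarithm, convexity or inequality between means, and it does not require knowing the optimal system in advance. Their second theorem, on the total probability of a sequence over all of its derivations, also receives a short and complete proof.
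\end{abstract}

\section{Introduction}

L-systems are grammars that rewrite all letters of a string simultaneously. They originate in Lindenmayer's work on development \cite{lindenmayer} and are a standard tool for modeling plants \cite{abop}. In a stochastic L-system each letter chooses its production at random, so that one system can describe a varied population. Nishida's model of the Japanese cypress is an early example \cite{nishida}.

The inference problem asks for a system that explains an observed sequence of strings. Bernard and McQuillan approached it heuristically \cite{bernard}. Lotfi and McQuillan \cite{LM} then proved two exact results. The first, their Theorem 4.1, bounds the probability of a single derivation, and their Corollary 4.2 describes a system attaining the best such bound. The second, their Theorem 5.1, expresses the search for the best system, with all derivations counted, as a polynomial optimization problem. The second result is a translation of the definitions, while the first contains the inequality of arithmetic and geometric means (AM--GM). Its proof in \cite{LM} sets up one optimization problem for each letter, solves these with a lemma quoted without proof, and recombines the solutions.

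The same bound is familiar for probabilistic context-free grammars, where it says that relative frequencies maximize likelihood; see Chi and Geman \cite{chi}. The simplest earlier proof that we know is the one presented by Prescher \cite{prescher}, which reduces it to Gibbs' information inequality. Made self-contained, that route introduces the relative frequencies as a candidate optimum, takes the logarithm of a likelihood ratio, and estimates each term by $\ln x\le x-1$. The last step is also the basis of P\'olya's proof of AM--GM \cite{eberl}.

This paper removes all three ingredients. We draw $k$ times as many productions as the derivation uses, and compute exactly the probability of seeing each production $k$ times as often. If the bound failed, this probability would tend to infinity with $k$. The only limit to be evaluated is that of a quotient of two polynomials of equal degree. The simplification thus lies in what the proof requires. It is not a saving in lines over the logarithmic argument, which can also be written very briefly once the candidate and the estimate for $\ln x$ are granted.

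The underlying ideas are old. Counting samples with prescribed frequencies goes back to Boltzmann and is the basis of the method of types \cite{csiszar}. Gibbs' inequality is implicit in the well-known asymptotic relation between multinomial probabilities and relative entropy \cite{niven}, usually obtained from Stirling's formula. Sharpening a crude inequality by applying it to many copies is the tensor power trick \cite{tao}. What is done here is to use the count as the entire proof, with a ratio of consecutive terms in place of factorial estimates. We have not seen the bound proved in this way, although so elementary an argument may be folklore.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:questions} states the two questions and the elementary facts we use. Sections~\ref{sec:one} and~\ref{sec:two} prove the two theorems. Section~\ref{sec:alg} records the resulting algorithm.

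\section{Preliminaries and Notation}\label{sec:prelim}

We use the model of \cite{LM}. For a finite alphabet $V$, the set of strings over $V$ is $V^*$. A string $w$ has length $|w|$, its $l$th letter is $w[l]$, and it contains $|w|_a$ occurrences of the letter $a$. Empty products equal $1$.

\subsection{0L-systems}

A \emph{0L-system} $G=(V,\omega,P)$ has an axiom $\omega\in V^*$ and a finite set $P$ of productions $a\to y$, with predecessor $a\in V$ and successor $y\in V^*$. Every letter must be the predecessor of some production; without this requirement the system is \emph{partial}. For any set $R$ of productions, $R_a$ denotes those with predecessor $a$.

A \emph{derivation} $d$ in $G$ with trace $\theta=(w_0,\dots,w_m)$, where $w_0=\omega$, assigns a production $\sigma_d(j,l)=(w_j[l]\to y_{j,l})\in P$ to every position $(j,l)$ with $0\le j<m$ and $1\le l\le |w_j|$, in such a way that
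\[
w_{j+1}=y_{j,1}\cdots y_{j,|w_j|}\qquad(0\le j<m).
\]
These derivations form a finite set $\Der_G(\theta)$, and $G$ \emph{generates} $\theta$ if this set is nonempty. We assume throughout that some system generates $\theta$.

Let $P(d)$ be the set of productions used by $d$, and let $c_r=c_r(d)$ be the number of uses of $r$ (written $\#_{d,r}$ in \cite{LM}). Put
\[
n_a=\sum_{j=0}^{m-1}|w_j|_a,\qquad U=\{a : n_a>0\}.
\]
Each position receives exactly one production, so
\begin{equation}\label{eq:counts}
\sum_{r\in P(d)_a}c_r=n_a\qquad(a\in U).
\end{equation}

\begin{df}
For $\theta$ over $V$, the \emph{free partial 0L-system} is $\mathcal L_\theta=(V,w_0,P^\theta)$, where $P^\theta$ consists of all productions $w_j[l]\to y_l$ arising from factorizations $w_{j+1}=y_1\cdots y_{|w_j|}$, $0\le j<m$, into possibly empty strings. We write $D=\Der_{\mathcal L_\theta}(\theta)$.
\end{df}

Any derivation with trace $\theta$ uses only productions of $P^\theta$. Hence every system $G$ with axiom $w_0$ and production set $P$, over any alphabet, satisfies
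\begin{equation}\label{eq:free}
\Der_G(\theta)=\{d\in D : P(d)\subseteq P\}.
\end{equation}

\subsection{Stochastic 0L-systems}

An \emph{S0L-system} $G=(V,\omega,P,p)$ is a 0L-system with a function $p:P\to(0,1]$ such that $\sum_{r\in P_a}p(r)=1$ for all $a\in V$. The probabilities of a derivation and of a sequence are
\[
p(d)=\prod_{j,l}p(\sigma_d(j,l))=\prod_{r\in P(d)}p(r)^{c_r},
\qquad
p(\theta)=\sum_{d\in\Der_G(\theta)}p(d).
\]
Letters outside $U$ are never rewritten along $\theta$, and their productions affect neither quantity. In each system that we construct, such a letter $a$ is understood to receive the single production $a\to a$ with probability $1$.

\begin{example}\label{ex:small}
Let $\theta=(AAA,BBC)$, and let $d$ apply $A\to B$, $A\to B$ and $A\to C$ in this order. Then $U=\{A\}$ and $n_A=3$. If $p(A\to B)=x$ and $p(A\to C)=y$, then $p(d)=x^2y$.
\end{example}

\section{Main Questions and Mathematical Tools}\label{sec:questions}

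For a fixed sequence $\theta$, the problems treated in \cite{LM} are the following.

\begin{questionbox}
\textbf{Question 1.} Which S0L-system $G$ and derivation $d\in\Der_G(\theta)$ together make $p(d)$ largest?
\end{questionbox}

\begin{questionbox}
\textbf{Question 2.} Which S0L-system makes $p(\theta)$ largest?
\end{questionbox}

Two elementary facts suffice for Question 1. First, there are $n!/(c_1!\cdots c_s!)$ lists of length $n=c_1+\dots+c_s$ in which $s$ given symbols occur $c_1,\dots,c_s$ times. Second, if a positive sequence $(u_k)$ is bounded and $u_{k+1}/u_k$ converges, then the limit is at most $1$, since otherwise the sequence would eventually grow geometrically. For Question 2 we use that a polynomial with nonnegative coefficients is nondecreasing in each variable on nonnegative inputs.

\section{Determining the Optimal Derivation}\label{sec:one}

We first prove the bound \cite[Theorem 4.1]{LM}. Its sharpness and the answer to Question 1 \cite[Corollary 4.2]{LM} then follow by substitution.

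\begin{thm}\label{thm:one}
For every S0L-system $G=(V,\omega,P,p)$ and every $d\in\Der_G(\theta)$,
\[
p(d)\le \beta(d),\qquad\text{where}\qquad
\beta(d)=\frac{\prod_{r\in P(d)}c_r^{\,c_r}}{\prod_{a\in U}n_a^{\,n_a}}.
\]
\end{thm}

\begin{proof}
Products run over $a\in U$ and $r\in P(d)$. Given $k\ge1$, draw for each $a$ a list of $kn_a$ productions from $P_a$ according to $p$, all draws being independent. Let $u_k$ be the probability that every $r\in P(d)$ is drawn exactly $kc_r$ times. By \eqref{eq:counts} these draws fill the lists, so each such outcome has probability $p(d)^k$. Counting the outcomes gives
\[
0<u_k=p(d)^k\,\frac{\prod_a (kn_a)!}{\prod_r (kc_r)!}\le 1.
\]
As $k\to\infty$,
\[
\frac{u_{k+1}}{u_k}
=p(d)\,\frac{\prod_a (kn_a+1)\cdots(kn_a+n_a)}{\prod_r (kc_r+1)\cdots(kc_r+c_r)}
\longrightarrow \frac{p(d)}{\beta(d)},
\]
because the two polynomials in $k$ have the same degree $\sum_a n_a=\sum_r c_r$, with leading coefficients $\prod_a n_a^{n_a}$ and $\prod_r c_r^{c_r}$. Since $(u_k)$ is bounded, this limit is at most $1$.
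\end{proof}

In Example~\ref{ex:small}, the proof reads $u_k=\binom{3k}{k}(x^2y)^k\le1$ and $u_{k+1}/u_k\to\frac{27}{4}x^2y$, so that $x^2y\le\frac4{27}$.

\begin{cor}\label{cor:one}
For $d\in D$, let $G_d=(V,w_0,P(d),p_d)$, where $p_d(r)=c_r(d)/n_a$ for $r\in P(d)_a$. Then $G_d$ is an S0L-system and $p_d(d)=\beta(d)$. If $d^*$ maximizes $\beta$ on the finite set $D$, then the pair $(G_{d^*},d^*)$ answers Question 1.
\end{cor}

\begin{proof}
By \eqref{eq:counts}, the probabilities for each letter sum to $1$, and $n_a$ occurs exactly $n_a$ times as a denominator in $p_d(d)$. This gives the first assertion. If $d\in\Der_G(\theta)$ for any S0L-system $G$, then $d\in D$ by \eqref{eq:free}, and Theorem~\ref{thm:one} gives $p(d)\le\beta(d)\le\beta(d^*)=p_{d^*}(d^*)$.
\end{proof}

\begin{remark}
In \cite{LM} the denominator for a letter $a$ is printed as $\sum_j|w_j|_a^{\,n_a}$, and the proof there shows that $(\sum_j|w_j|_a)^{n_a}$ is intended, with letters outside $U$ contributing $0^0=1$. We have proved the intended bound. It is the stronger one, since $\sum_j|w_j|_a^{\,n_a}\le n_a^{\,n_a}$ for $a\in U$.
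\end{remark}

\begin{remark}
Take $\theta=(A^n,B_1\cdots B_n)$ with distinct letters $B_i$, and let $p(A\to B_i)=x_i$, where $\sum_i x_i=1$. The theorem becomes $x_1\cdots x_n\le n^{-n}$, which is AM--GM. Every self-contained proof of Theorem~\ref{thm:one} must therefore prove that inequality as well.
\end{remark}

\section{Determining the Optimal S0L-System}\label{sec:two}

We turn to Question 2 and \cite[Theorem 5.1]{LM}. With one variable $X_r$ for each $r\in P^\theta$, consider the problem
\begin{equation}\label{eq:program}
\begin{aligned}
&\textbf{Maximize: } && F(X)=\sum_{d\in D}\ \prod_{j=0}^{m-1}\prod_{l=1}^{|w_j|}X_{\sigma_d(j,l)}\\
&\textbf{Subject to: } && X\ge0\quad\text{and}\quad\sum_{r\in P^\theta_a}X_r=1\ \text{ for all } a\in U.
\end{aligned}
\end{equation}
Each $P^\theta_a$ with $a\in U$ is nonempty, so the feasible set is nonempty and compact, and a maximizer exists. In \cite{LM} the equality is imposed for all $a\in V$. That is the same problem when $V=U$; for $a\notin U$ the sum is empty and the constraint has to be omitted.

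\begin{thm}\label{thm:two}
Let $X^*$ be any maximizer of \eqref{eq:program}. Put $P^*=\{r\in P^\theta : X^*_r>0\}$ and $p^*(r)=X^*_r$ for $r\in P^*$. Then $G^*=(V,w_0,P^*,p^*)$ is an S0L-system, and no S0L-system generates $\theta$ with higher probability.
\end{thm}

\begin{proof}
The constraints make $G^*$ an S0L-system. Given any S0L-system $G$ with axiom $w_0$ and probabilities $p$, define $X_r$ for $r\in P^\theta$ to be $p(r)$ if $r$ is a production of $G$, and $0$ otherwise. By \eqref{eq:free}, $p(\theta)=F(X)$, and likewise $p^*(\theta)=F(X^*)$. For each $a\in U$, the coordinates of $X$ in $P^\theta_a$ sum to at most $1$; add the deficit to any one of them. The resulting vector $Y\ge X$ is feasible. As $F$ has nonnegative coefficients,
\[
p(\theta)=F(X)\le F(Y)\le F(X^*)=p^*(\theta).\qedhere
\]
\end{proof}

\begin{remark}
Passing from $X$ to $Y$ replaces the adjustments of the competing system made in \cite{LM}. It also closes a small gap there, since $X$ itself need not be feasible. For instance, let $\theta=(A,A)$ and $p(A\to A)=p(A\to AA)=\frac12$.
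\end{remark}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:infer} is the procedure of \cite{LM}, with the treatment of letters outside $U$ made explicit. It is correct by Theorem~\ref{thm:two}. This guarantee requires a global maximizer in line 2, and we make no claim about the cost of finding one.

\begin{algorithm}[H]
\caption{An optimal S0L-system for $\theta=(w_0,\dots,w_m)$}\label{alg:infer}
\begin{algorithmic}[1]
\State compute the alphabet $V$ of $\theta$ and the sets $U$ and $P^\theta$
\State find a global maximizer $X^*$ of \eqref{eq:program}
\State keep each $r\in P^\theta$ with $X^*_r>0$, giving it probability $X^*_r$
\State add $a\to a$ with probability $1$ for each $a\in V\setminus U$
\State \textbf{return} the resulting system, with axiom $w_0$
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

Both optimality theorems of Lotfi and McQuillan have been proved in full from elementary observations:
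\begin{enumerate}
\item The sharp bound for one derivation holds because a multinomial probability is at most $1$.
\item The polynomial problem yields an optimal system because moving unused probability onto candidate productions cannot lower $p(\theta)$.
\end{enumerate}
These proofs do not speed up the search for $d^*$ or $X^*$, so the challenge of faster inference raised in \cite{LM} is not addressed here.

\end{document}
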